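# Convexity Along the Normal Suffices: Closure and Existence Theorems for Quasilinear Elliptic Boundary Control with Bounded Flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solutions of Euler equations of $p$-Laplace type in a bounded Lipschitz domain of dimension $\nu\ge2$, with equibounded sources and boundary fluxes. We prove that, if such solutions converge uniformly, the boundary gradient of the limit lies almost everywhere on a normal segment whose end points are cluster points of the boundary gradients of the sequence. Hence closure theorems for orientor fields on the boundary need convexity in the normal direction only, although the tangential derivatives converge only weakly. An existence theorem follows for boundary controls with values in a compact connected set, with arbitrary bounded continuous dependence of the flux on the tangential gradient and the control. The integral costs and the distributed controls remain subject to convexity conditions. Examples show the role of the hypotheses.

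**Key Words.** Existence theorems, closure theorems, orientor fields, boundary controls, nonlinear oblique boundary conditions, $p$-Laplacian, compensated compactness.

## 1. Introduction

How much convexity does an existence theorem for boundary controls require? Cesari (Ref. 1) answers in terms of modes of convergence. His intermediate property $(Q_\rho)$ asks for convexity in the components which converge weakly, and for none in those which converge in measure. For an elliptic state equation with bounded flux, all $\nu$ components of the gradient on the boundary may oscillate. One must then either assume convexity in all of them, or force compactness by a constraint on the second derivatives, as in Examples 10.2 and 10.5 of Ref. 1.

We show that, for closure, one direction of convexity suffices in every dimension. The tangential derivatives may be treated as if they converged in measure, although in general they do not. The result holds for Euler equations of $p$-Laplace type, $1<p<\infty$, in Lipschitz domains, provided the sources and fluxes are equibounded. No bound on the gradient is assumed. The main statement is Theorem 3.1, which takes the place of Mazur's theorem on the boundary.

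Earlier work lies in three directions.

First, for weakly convergent variables subject to no relation, convexity is the right condition (Refs. 2–4). Linear differential constraints of constant rank lead instead to quasiconvexity (Ref. 5). Here the constraint is the Dirichlet-to-Neumann map, which is nonlocal and nonlinear. Quasiconvexity at the boundary (see Ref. 6) concerns a different matter, namely concentrations in volume integrals.

Secondly, boundary conditions which are nonlinear in the gradient have a classical theory for smooth data (Ref. 7) and a viscosity theory for continuous data (Ref. 8). Stability of viscosity solutions suggests our result. However, with measurable controls or a Lipschitz boundary, the boundary condition holds only almost everywhere, and a contact point may be exceptional.

Thirdly, for second-order equations in the interior, this gap is bridged by the Aleksandrov–Bakelman–Pucci estimate (Ref. 9). Nonlocal variants with a drift and bounded right-hand side appear in Ref. 10. We know of no estimate of this kind which covers our setting, and we use none. We have not found Theorem 3.1 in the literature even for harmonic functions in a ball of $E^3$.

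The proof studies the set of gradients of all affine limits. At a point where this set is touched from the side of the exterior normal, we linearize the equation down to a variable stopping scale. Two conservation laws then show that stopping almost never occurs. Related rigidity phenomena are due to Šverák (Ref. 11) and Visintin (Ref. 12). We borrow the use of Rellich's identity from the linear theory (Ref. 13), the Lipschitz stopping function from harmonic analysis (Ref. 14), and a translation argument from Savaré (Ref. 15).

## 2. Lagrange-Type Problems with Tangential Derivatives in the Boundary Condition

Let $G\subset E^\nu$, $\nu\ge2$, be a bounded Lipschitz domain, with boundary $\Gamma$, area measure $\mu$, and exterior normal $n(\tau)$. We write $z_T$ for the tangential part of a vector $z$.

Let $W\in C^1(E^\nu)\cap C^2(E^\nu-\{0\})$ and $A=\nabla W$, with $W(0)=0$, $A(0)=0$. We assume throughout that, for some $1<p<\infty$, $\lambda>0$, $0\le\kappa\le1$,

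$$\lambda(\kappa+|z|)^{p-2}|\xi|^2\le D^2W(z)\xi\cdot\xi\le\lambda^{-1}(\kappa+|z|)^{p-2}|\xi|^2,\qquad z\ne0.\tag{1}$$

The model is $W=|z|^p/p$. A point is *regular* if $W$ is of class $C^2$ near it, with positive definite Hessian. Every $z\neq0$ is regular.

Let $S$ be the set of bounded $x\in W^1_p(G)$ for which there are $Lx\in L_\infty(G)$ and $Jx\in L_\infty(\Gamma)$ such that

$$\int_G[A(\nabla x)\cdot\nabla\varphi+(Lx)\varphi]\,dt=\int_\Gamma(Jx)\varphi\,d\mu,\qquad\varphi\in W^1_p(G).\tag{2}$$

Thus $Lx=\operatorname{div}A(\nabla x)$, and $Jx$ is the flux. Let $S_M$ be the subset on which $|x|,|Lx|,|Jx|\le M$.

We show in Section 4 that each $x\in S$ is continuous on $\operatorname{cl}G$ and has a tangential gradient $\nabla_\Gamma x\in L_p(\Gamma)$. The map $\sigma\mapsto A(z+\sigma n)\cdot n$ is an increasing bijection of the real line. Hence the equations

$$(Dx)_T=\nabla_\Gamma x,\qquad A(Dx)\cdot n=Jx\tag{3}$$

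define the *boundary gradient* $Dx(\tau)$ almost everywhere. It equals $\nabla x(\tau)$ if $x\in C^1(\operatorname{cl}G)$.

The control problem is to minimize

$$I[x,u,v]=\int_Gf_0(t,x,\nabla x,u)\,dt+\int_\Gamma g_0(\tau,x,\nabla_\Gamma x,Jx)\,d\mu+\operatorname*{ess\,sup}_\Gamma g_1(\tau,x,\nabla_\Gamma x,v)\tag{4}$$

over $x\in S$ and measurable $u,v$ satisfying

$$Lx=f(t,x,\nabla x,u),\qquad u(t)\in U,\qquad\text{a.e. in }G,\tag{5}$$

$$Jx=g(\tau,x,\nabla_\Gamma x,v),\qquad v(\tau)\in V,\qquad\mu\text{-a.e. on }\Gamma.\tag{6}$$

Such a triple is *admissible* if $I$ is finite.

## 3. Geometric View: Property $(Q_n)$ and Closure Theorems

**Theorem 3.1.** *The Normal Segment Theorem.* Let $x_k\in S_M$ and $x_k\to x$ uniformly. Then $x\in S_M$, and for $\mu$-almost every $\tau$ there are numbers $\sigma_-\le0\le\sigma_+$ such that

$$Dx(\tau)+\sigma_-n(\tau)\quad\text{and}\quad Dx(\tau)+\sigma_+n(\tau)$$

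are both cluster points of the sequence $Dx_k(\tau)$.

Every sequence in $S_M$ has a uniformly convergent subsequence (Lemma 4.4). Mazur's theorem would only place the Cauchy data of $x$ in a closed convex hull.

Let $R(\tau,b)\subset E^\nu$ be sets depending on $\tau\in\Gamma$ and $b\in E^m$. We say that they have *property* $(Q_n)$ if, for almost every $\tau$:

(i) the set $\{(b,z)\mid z\in R(\tau,b)\}$ is closed, which is property (K) of Ref. 1;

(ii) every line parallel to $n(\tau)$ meets each $R(\tau,b)$ in a convex set, possibly empty.

**Theorem 3.2.** *A Closure Theorem.* Let the sets $R$ have property $(Q_n)$. Let $x_k\in S_M$, $x_k\to x$ uniformly, and let $b_k\to b$ in measure on $\Gamma$. If $Dx_k(\tau)\in R(\tau,b_k(\tau))$ a.e. for all $k$, then $Dx(\tau)\in R(\tau,b(\tau))$ a.e.

**Proof.** Pass to a subsequence with $b_k\to b$ a.e. By (i), the cluster points of $Dx_k(\tau)$ belong to $R(\tau,b(\tau))$. Now apply Theorem 3.1 and (ii). ∎

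Where a differentiable constraint is active in the limit, there is no oscillation at all.

**Theorem 3.3.** *A Convergence Theorem.* Let $x_k\in S_M$, $x_k\to x$ uniformly. Let $g(\tau,\xi)$ be measurable in $\tau$ and differentiable in $\xi$, and suppose that $[Jx_k-g(\tau,\nabla_\Gamma x_k)]_+\to0$ in measure. Then $Dx_k\to Dx$ in measure on the set where $Jx=g(\tau,\nabla_\Gamma x)$ and $Dx$ is regular.

Theorems 3.1 and 3.3 are proved in Sections 4–7.

## 4. Properties of the Operators

Put $d=\nu-1$ and $t=(s,y)\in E^d\times E^1$. A prime denotes the first $d$ components of a vector. In local arguments $n=(0,-1)$ and $\ell_z(t)=z\cdot t$. Let $B_r(a)$ be the open ball in $E^d$, and let $P_r(a)=B_r(a)\times[0,r)$. The center is omitted if $a=0$. The *base* of $P_r$ is the part where $y=0$, and $P_r^+$ is the rest.

A *local state* on $P_R$ consists of an $M$-Lipschitz function $\rho$ on $B_R$, with $\rho(0)=0$, and a function $x$ on $\{(s,y+\rho(s))\mid(s,y)\in P_R\}$. We require that $x$ be locally of class $W_p^1$ up to the graph of $\rho$, and that it satisfy (2), with $|Lx|,|Jx|\le M$, for test functions vanishing near the top and sides. The state is *flat* if $\rho=0$ and $Lx=0$. For any function $F$ we write

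$$\hat F(s,y)=F(s,y+\rho(s)).$$

Then $\widehat{\nabla x}=\Theta\nabla\hat x$, where $\Theta(s)z=(z'-z_\nu\nabla\rho(s),z_\nu)$.

To *rescale at* $(a,r)$ is to replace $x$ by $r^{-1}x((a,\rho(a))+rt)$ plus a constant, and $\rho$ by $r^{-1}[\rho(a+rs)-\rho(a)]$. This preserves the values of $\nabla x$, $Dx$, $Jx$, and multiplies $Lx$ by $r$. A *blowup* at $a$ is a locally uniform limit of the rescaled functions $\hat x$, normalized to vanish at $0$, along some sequence $r\to0$. By a diagonal argument, a blowup at $0$ of a blowup is a blowup.

At a Lebesgue point $a$ of $\nabla\rho$, a linear shear reduces matters to $\nabla\rho(a)=0$. It replaces $W$ by $W\circ\Theta(a)$, and changes $M$ and $\lambda$ by controlled factors. It acts on $\nabla x$ and $Dx$ by $\Theta(a)^{-1}$, which takes the exterior normal at that point to a positive multiple of $n$.

**Lemma 4.1.** (a) Let $R'<R$ and $t_0\in P_{R'}$. For a local state on $P_R$, a bound on either $\sup_{P_R}\hat x-\hat x(t_0)$ or $\|\nabla\hat x\|_{L_p(P_R)}$ gives bounds for $\hat x-\hat x(t_0)$ in $C^\alpha\cap W^1_p(P_{R'})$, and for $\widehat{\nabla x}$ in $C^\alpha$ on compact subsets of $P_R^+$, for some $\alpha>0$.

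(b) Suppose that a sequence of local states satisfies such a bound, that $\hat x_k(t_0)$ is bounded, and that $\|Lx_k\|_\infty+\|\nabla\rho_k\|_1\to0$. Then, along a subsequence, $\hat x_k$ tends locally uniformly on $P_R$ to a flat state $w$. Moreover, $\widehat{\nabla x_k}\to\nabla w$ locally uniformly on $P_R^+$, and $Jx_k\to Jw$ weakly\*.

**Proof.** The right member of (2) equals $-\iint (Jx)(1+|\nabla\rho|^2)^{1/2}\hat\varphi_y\,ds\,dy$. Hence the even extension of $\hat x$ solves an equation $\operatorname{div}a(t,\nabla\hat x)=\tilde f$, with $\tilde f$ bounded and

$$a(t,z)\cdot z\ge c|z|^p-C,\qquad|a(t,z)|\le C(1+|z|^{p-1}).$$

Such equations satisfy the local maximum, energy, and Hölder estimates. Their nonnegative solutions satisfy $\sup\le C(\inf+1)$ on compact subsets (Ref. 16). We apply the last inequality to $\sup\hat x-\hat x$. Together with the interior $C^{1,\alpha}$ estimate under (1) (Ref. 17), this gives (a).

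In (b), the fields $A(\widehat{\nabla x_k})$ converge pointwise and are bounded in $L_{p/(p-1)}(P_{R'})$. So we may pass to the limit in (2). ∎

Let $\mathcal M^\pm$ denote Pucci's operators with constants $\lambda$, $1/\lambda$.

**Lemma 4.2.** Let $w$ be a flat state.

(a) If $\ell$ is affine, then $\phi=\pm(w-\ell)$ satisfies $\mathcal M^-(D^2\phi)\le0\le\mathcal M^+(D^2\phi)$ in the viscosity sense for $y>0$. Hence it obeys Harnack's inequality when nonnegative, and in $P_r$ we have

$$\phi\ge c\,(y/r)\,\phi(0,r)\qquad\text{if }\phi\ge0\text{ in }P_{4r},\tag{7}$$

$$|\phi|\le C(y/r)\sup_{P_{4r}}|\phi|\qquad\text{if }\phi=0\text{ on the base of }P_{4r}.\tag{8}$$

(b) If $w(t)\le w(0)+z\cdot t+o(|t|)$, then some blowup of $w$ at $0$ equals $\ell_{z+\sigma n}$, with $\sigma\ge0$.

**Proof.** (a) Let $\varphi$ be a quadratic polynomial with invertible Hessian and $\mathcal M^+(D^2\varphi)<0$. By (1), $\operatorname{div}A(\nabla\varphi)<0$ except at one point, which is removable. By the weak comparison principle, $w-\varphi$ has no strict interior maximum. Perturbation of the test function and symmetry give the viscosity inequalities. The rest follows from the Krylov–Safonov inequality (Ref. 18) and the usual radial barriers.

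(b) We use Krylov's boundary argument. By Lemma 4.1 there is a blowup $w_1\le\ell_z$. The same lemma, applied at every scale, gives $w_1\ge-C|t|$. Thus

$$m(r)=\inf_{P_r^+}(\ell_z-w_1)/y$$

is bounded, nonnegative, and monotone. Put $\sigma=m(0+)$. Inequality (7), for $\phi=\ell_z-w_1-m(4r)y$, gives

$$c\,\phi(0,r)/r\le m(r)-m(4r)\to0\qquad\text{as }r\to0.$$

Hence any blowup $w_2$ of $w_1$ at $0$ satisfies $w_2\le\ell_z-\sigma y$, with equality at $(0,1)$. By Harnack's inequality, $w_2=\ell_{z+\sigma n}$. ∎

**Lemma 4.3.** The trace of a local state is locally in $W^1_p$, with bounds depending only on those of Lemma 4.1. At almost every point of the base, some blowup is the linear function whose gradient, in the original coordinates, is $Dx$.

**Proof.** The function $\hat x$ is a local minimizer of the convex functional associated with (2), with $Lx$ and $Jx$ held fixed. The principal integrand $W(\Theta(s)\,\cdot)$ does not depend on $y$. Let $0\le\zeta\le1$ be a smooth cutoff in $P_R$, independent of $y$ near the base. As in Ref. 15, compare $\hat x$ with

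$$\hat x+\zeta\Delta,\qquad\Delta(s,y)=\hat x(s,y+\epsilon)-\hat x(s,y).$$

We have $\|\Delta\|_p\le C\epsilon$ on the support of $\zeta$. So the source term and the terms containing $\Delta\nabla\zeta$ contribute $O(\epsilon)$. By convexity and a translation in $y$, the principal integral changes by at most $C\epsilon-\int_{y<\epsilon}\zeta W(\Theta\nabla\hat x)$. The boundary term changes by at most $C\int_{y<\epsilon}\zeta|\hat x_y|$. Minimality and Young's inequality give

$$\int_{y<\epsilon}\zeta|\nabla\hat x|^p\,ds\,dy\le C\epsilon.\tag{9}$$

Thus the averages $\epsilon^{-1}\int_0^\epsilon\hat x\,dy$ are locally bounded in $W_p^1$, which proves the first assertion.

By (9) and Fatou's lemma, for almost every $a$,

$$\liminf_{r\to0}r^{-\nu}\int_{P_r(a)}|\nabla\hat x|^p<\infty.$$

Take such a point which is also a Lebesgue point of $\nabla\rho$ and $Jx$, and a point of $L_p$-differentiability of the trace. After a shear, $\nabla\rho(a)=0$. By Lemma 4.1, some rescalings converge on $P_1$ to a flat state $w$, with trace $\nabla_\Gamma x(a)\cdot t$ and constant flux $Jx(a)$.

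By (8), Lemma 4.2(b) applies to $w$. The resulting linear blowup has the same trace and flux, so its gradient is $Dx(a)$ by (3). It is also a blowup of $x$. ∎

**Lemma 4.4.** The set $S_M$ is compact in $C(\operatorname{cl}G)$. If $x_k\to x$ in this set, then $\nabla x_k\to\nabla x$ locally uniformly in $G$, $Lx_k\to Lx$ and $Jx_k\to Jx$ weakly\*, and $\nabla_\Gamma x_k\to\nabla_\Gamma x$ weakly in $L_p(\Gamma)$.

**Proof.** Use the interior estimates, and Lemmas 4.1(a) and 4.3 in finitely many charts. Then pass to the limit in (2) as before. ∎

## 5. Analytic View: An Inequality for a Linear Problem

Let $A_0$ be a symmetric positive definite matrix, and let $\beta$ be a vector with $\beta\cdot n=A_0n\cdot n$. Put

$$\Sigma z=[(\beta-A_0n)\cdot z]\,n-(n\cdot z)(\beta-A_0n),\qquad A_1=A_0+\Sigma.$$

Then $\Sigma$ is skew, and $A_1z\cdot n=\beta\cdot z$.

Let $\mathcal V$ be the class of upper semicontinuous $h:P_{32}\to[-\infty,32]$ with $h(0,1)=0$, which are smooth solutions of $\operatorname{div}A_0\nabla h=0$ in $P_{32}^+$, and satisfy

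$$\beta\cdot\nabla\varphi(t)\le0\tag{10}$$

whenever $\varphi$ is smooth and $h-\varphi$ has a finite local maximum at a base point $t$.

We write $h_j\to h$ if the convergence holds in $C^1_{\rm loc}(P^+_{32})$ and $h$ is the upper relaxed limit of Barles and Perthame (see Ref. 19):

$$h(t)=\sup\{\limsup h_j(t_j)\mid t_j\to t\}.$$

Under this convergence, the quantity

$$\omega(h)=\max_{\operatorname{cl}P_4}h-\min_{\operatorname{cl}P_4\cap\{y\ge1/4\}}h$$

is upper semicontinuous.

**Lemma 5.1.** Every sequence in $\mathcal V$ has a subsequence converging to an element of $\mathcal V$. There are $q>1$ and $C$ such that each $h\in\mathcal V$ has the following properties:

(a) $\|\nabla h\|_{L_q(P_{16})}\le C$;

(b) for some measure $m_h\ge0$ on the base, $\int A_1\nabla h\cdot\nabla\chi=-\int\chi\,dm_h$ for all Lipschitz $\chi$ with compact support in $P_{32}$;

(c) on the base, $h$ is the upper limit of its values in $P_{32}^+$.

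**Proof.** Harnack's inequality gives convergence of a subsequence in the interior. Let $h$ be its upper relaxed limit, and let $h-\varphi$ have a finite local maximum at a base point $t_0$. Put

$$\tilde\varphi=\varphi+|t-t_0|^2+\epsilon y-Cy^2,\tag{11}$$

with $C$ so large that $\tilde\varphi$ is a strict supersolution near $t_0$. The maximum at $t_0$ is now strict. Along a subsequence, $h_j-\tilde\varphi$ has local maxima at points $t_j\to t_0$, and these must lie on the base. Apply (10) there, and let $j\to\infty$ and then $\epsilon\to0$. Thus $h\in\mathcal V$.

Now extend $h\in\mathcal V$ evenly in $y$, and extend the operator $\operatorname{div}A_1\nabla$ by reflection. Its coefficients are independent of $s$ and constant on each side. Hence any local weak solution $\phi$ is smooth up to the interface from each side. The functions $\phi^\pm(s,y)=\phi(s,\pm y)$ satisfy

$$\beta\cdot\nabla\phi^++\beta\cdot\nabla\phi^-=0\qquad\text{for }y=0.$$

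The function $h-\phi+\epsilon(|y|+y^2)$ has no local maximum off the interface. It has none on the interface either, since (10) would give $\beta\cdot\nabla\phi^\pm\le-\epsilon\beta\cdot n<0$. Thus $h$ obeys the comparison principle. In other words, $33-h$ is positive and superharmonic for the reflected operator, in the sense of Ref. 20.

We use the following facts from Ref. 20, Chapters 3 and 7. Such a function equals its essential lower limit at every point, and its truncations are weak supersolutions. For $1<q<\nu/(\nu-1)$, its gradient is locally in $L_q$, with a bound in terms of its value at one point; the bound comes from the weak Harnack and Caccioppoli inequalities. These facts give (a)–(c). ∎

Let $\theta$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Let $C_*$ be a constant, which will depend only on $\nu$. A *test pair* consists of nonnegative $C_*$-Lipschitz functions $\chi_1,\chi_2$ on $\{y\ge0\}$ such that

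$$\chi_1=0\text{ outside }P_{16},\qquad\chi_1\ge1/C_*\text{ on }B_4\times\{0\},$$

$$\chi_2=0\text{ outside }P_3,\qquad\chi_2(0)\ge1/C_*.$$

Test pairs are compact under uniform convergence, with weak\* convergence of the gradients. For constants $N_0,N,\Lambda$, define

$$F_0(z)=\theta(|z|/N)A_1z,\qquad T_0(z)=\theta(|z|/N_0)\left[\tfrac12(A_0z\cdot z)\beta-(\beta\cdot z)A_0z\right],$$

$$\mathcal B_0(Z)=\int[T_0(Z)\cdot\nabla\chi_2-\Lambda F_0(Z)\cdot\nabla\chi_1]\,ds\,dy.$$

Finally, let $\iota(h)=1$ if $\omega(h)\ge1/3$, and $\iota(h)=0$ otherwise. This function is also upper semicontinuous.

**Lemma 5.2.** There are $N_0,c_0>0$ such that $|\nabla h(0,1)|<N_0$ on $\mathcal V$ and the following holds. For every $\gamma>0$ there are $\Lambda>0$ and $N\ge N_0$ such that

$$\mathcal B_0(\nabla h)\ge c_0\,\iota(h)-2\gamma\tag{12}$$

for all $h\in\mathcal V$ and all test pairs.

**Proof.** Let $\mathcal V_0$ be the subclass where $m_h(B_4)=0$. It is closed, by Lemma 5.1(a),(b). Its elements solve the homogeneous oblique problem in $P_4$. By mollification in $s$ and Harnack's inequality for the reflected equation, they are smooth up to the base, with uniform bounds on $P_3$. Choose $N_0$ larger than these gradient bounds and than $\sup_{\mathcal V}|\nabla h(0,1)|$.

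Put $H(h,\chi_2)=\int T_0(\nabla h)\cdot\nabla\chi_2$. This functional is bounded and jointly continuous. For $h\in\mathcal V_0$, the field $T_0(\nabla h)$ is divergence free in $P_3^+$, and $\beta\cdot\nabla h=0$ on the base. Hence

$$H(h,\chi_2)=\tfrac12(\beta\cdot n)\int_{y=0}(A_0\nabla h\cdot\nabla h)\chi_2\,ds\ge0.$$

If this vanishes, then $\nabla h=0$ on an open part of the base. Holmgren's theorem and Lemma 5.1(c) then give $h\equiv0$. By compactness, $H\ge c_0\iota$ on $\mathcal V_0$ for some $c_0>0$.

We claim that, for large $\Lambda$,

$$H(h,\chi_2)+\Lambda\int\chi_1\,dm_h\ge c_0\,\iota(h)-\gamma\qquad\text{on }\mathcal V.$$

Otherwise there are counterexamples $h_j$ with $\Lambda=j$. Since $H$ is bounded, $m_{h_j}(B_4)\to0$. A subsequence converges to an element of $\mathcal V_0$ with $H\le c_0\iota-\gamma$, which is impossible.

With $\Lambda$ fixed, Lemma 5.1(a) lets us choose $N$ so that replacing $A_1\nabla h$ by $F_0(\nabla h)$ costs at most $\gamma$. This proves (12). ∎

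## 6. Topological View: Affine Limits and Their Rigidity

Fix $M$ and a closed set $K\subset E^\nu$. For a local state on $P_R$, put

$$e(s)=|\nabla\rho(s)|+d_K(Dx(s)),\qquad d_K(z)=\min\{1,\operatorname{dist}(z,K),1/|z|\}.$$

The *defect* of the state is $\|Lx\|_\infty+\int_{B_R}e\,ds$. A *limit state* is a locally uniform limit of functions $\hat x_k$ whose defects tend to zero. It is flat, by Lemma 4.1.

Let $\mathcal H$ be the set of $z$ for which $\ell_z$ is a limit state. By rescaling, $\mathcal H$ does not depend on $R$, and the convergence may be taken uniform. Put

$$\mathcal H^-=\{z-\sigma n\mid z\in\mathcal H,\ \sigma\ge0\}.$$

**Lemma 6.1.** The set $\mathcal H$ is closed, and $|z|\le C(1+|z'|)$ on $\mathcal H$, with $C$ independent of $K$. If $w$ is a limit state, $\varphi$ is smooth, and $w-\varphi$ has a local maximum at a base point $t$, then $\nabla\varphi(t)\in\mathcal H^-$.

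**Proof.** Diagonal arguments show that $\mathcal H$ is closed and that blowups of limit states are limit states. The last assertion therefore follows from Lemma 4.2(b). On $\mathcal H$ we have $|A(z)\cdot n|\le M$, so

$$c|z|^p-C\le A(z)\cdot z\le C(1+|z|^{p-1})|z'|+M|z|.$$

This gives the bound. ∎

For the rest of this section, $z_0$ is a regular point and $\beta$ is a vector such that

$$\beta\cdot n>0,\qquad\beta\cdot(z-z_0)\le o(|z-z_0|)\quad\text{as }z\to z_0,\ z\in\mathcal H^-.\tag{13}$$

Take $A_0=D^2W(z_0)$, and normalize $\beta$ as in Section 5. For $\delta>0$, put

$$W_\delta(z)=\delta^{-2}[W(z_0+\delta z)-W(z_0)-\delta A(z_0)\cdot z],$$

$$F_\delta(z)=\theta(|z|/N)[\nabla W_\delta(z)+\Sigma z],$$

$$T_\delta(z)=\theta(|z|/N_0)[W_\delta(z)\beta-(\beta\cdot z)\nabla W_\delta(z)].$$

Then $F_\delta\to F_0$ and $T_\delta\to T_0$ uniformly as $\delta\to0$. Define $\mathcal B_\delta$ from $F_\delta,T_\delta$ as before.

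To a local state we attach $h=(x-\ell_{z_0})/\delta$ and $Z=\nabla h$. For small $\delta$, the equation is nondegenerate on the open set where $|Z|<N_0$. There $x$ is locally in $W_2^2$, and

$$\operatorname{div}F_\delta(Z)=\delta^{-1}Lx,\qquad\operatorname{div}T_\delta(Z)=-\delta^{-1}(\beta\cdot Z)Lx.\tag{14}$$

A $(\delta,\eta)$-*cell* is a local state on $P_{32}$ with defect at most $\eta$, $\hat h(0,1)=0$, and $\hat h\le32$.

**Lemma 6.2.** Let $\gamma,\Lambda,N$ be as in Lemma 5.2. For every sufficiently small $\delta$ there is $\eta>0$ such that all $(\delta,\eta)$-cells and all test pairs satisfy

$$|\hat Z(0,1)|<N_0,\qquad\mathcal B_\delta(\hat Z)>c_0\,\iota(\hat h)-3\gamma.\tag{15}$$

**Proof.** Suppose that no $\eta$ works for each term of a sequence $\delta_j\to0$. Fix $j$ and let $\eta\to0$. Lemma 4.1 yields a limit state $w_j$ and a test pair for which $h_j=(w_j-\ell_{z_0})/\delta_j$ violates (15).

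We have $h_j\le32$ and $h_j(0,1)=0$. By Lemma 4.2(a), the $h_j$ are locally equibounded in $P_{32}^+$. Hence $w_j\to\ell_{z_0}$ in $C^1_{\rm loc}(P^+_{32})$. The equations $\operatorname{tr}[D^2W(\nabla w_j)D^2h_j]=0$ therefore have coefficients tending locally uniformly to $A_0$. By the interior Calderón–Zygmund estimates, a subsequence converges in the sense of Section 5 to a function $h$ with $\operatorname{div}A_0\nabla h=0$ in $P_{32}^+$.

To verify (10), use (11) with $\mathcal M^+(D^2\tilde\varphi)<0$. The contact points $t_j$ lie on the base, by Lemma 4.2(a). By Lemma 6.1,

$$z_0+\delta_j\nabla\tilde\varphi(t_j)\in\mathcal H^-.$$

Thus (13) gives $\beta\cdot\nabla\tilde\varphi(t_j)\le o(1)$, and $h\in\mathcal V$.

We may assume that the test pairs converge. By bounded convergence and the upper semicontinuity of $\iota$, either $|\nabla h(0,1)|\ge N_0$ or $\mathcal B_0(\nabla h)\le c_0\iota(h)-3\gamma$. Both contradict Lemma 5.2. ∎

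**Lemma 6.3.** Let $z_0$ be regular and satisfy (13). If local states on $P_1$ have defects tending to zero and $\hat x_k\to\ell_{z_0}$ uniformly, then $Dx_k\to z_0$ in measure on $B_1$. In particular, $z_0\in K$.

**Proof.** By rescaling and covering, it suffices to prove convergence on $B_1$ when the hypotheses hold on $P_{2000}$. Fix $\gamma$, then $\Lambda,N$, then a small $\delta$, and then $\eta$ as in Lemma 6.2. We omit the index $k$. As $k\to\infty$, we have $\hat h\to0$ uniformly, and $\hat Z\to0$ locally uniformly for $y>0$.

*(a) The stopping scale.* Call a pair $(a,r)$, with $|a|\le4$ and $0<r\le32$, *bad* if at least one of the following holds:

$$\sup_{P_{2r}(a)}\hat h-\hat h(a,r)>r,\tag{16}$$

$$\int_{B_{32r}(a)}e\,ds>\tfrac12\eta r^d.\tag{17}$$

All bad pairs have $r\le\epsilon_k$, where $\epsilon_k\to0$. For $0<r_0<1/100$, define

$$l(s)=\max\Big\{r_0,\ \sup_{(a,r)\text{ bad}}\big(r-|s-a|/100\big)\Big\}.$$

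This function is $(1/100)$-Lipschitz, and $l\le1/100$ for large $k$. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $r_0$.

No pair $(a,r)$ with $r>l(a)$ is bad. By continuity, the same is true for $r=l(a)$. Let $|a|\le4$ and $l(a)\le r\le2$. The failure of (16) at the scales $r,2r,\dots,16r$ gives

$$\sup_{P_{32r}(a)}\hat h-\hat h(a,r)\le31r.$$

Hence, for large $k$, the rescaling at $(a,r)$ is a $(\delta,\eta)$-cell. In particular, by (15),

$$|\hat Z(s,y)|<N_0\qquad\text{for }|s|\le4,\ l(s)\le y\le2.\tag{18}$$

*(b) A partition of unity.* Let $\pi_1,\pi_2$ be the multiples of $\theta(|s|/5)$ and $\theta(|s|)$ with integral one. Put

$$\chi_{i,a}(s,y)=l(s)^{-d}\,\pi_i\big((a-s)/l(s)\big)\,\theta\big(y/l(s)\big),\qquad i=1,2.$$

The functions $l(a)^d\chi_{i,a}(a+l(a)s,\,l(a)y)$ form a test pair, for a suitable $C_*=C_*(\nu)$. For $|a|\le3$, (15) therefore gives

$$\int[T_\delta(\hat Z)\cdot\nabla\chi_{2,a}-\Lambda F_\delta(\hat Z)\cdot\nabla\chi_{1,a}]\,ds\,dy\ge c_0\,\iota_a-3\gamma,\tag{19}$$

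where $\iota_a$ is the value of $\iota$ for the cell at $(a,l(a))$.

Let $0\le\zeta\le1$ be Lipschitz, equal to $1$ on $B_2$ and to $0$ outside $B_3$. Then

$$\int\zeta(a)\chi_{i,a}\,da=\zeta_i(s)\,\theta(y/l(s)),\qquad\zeta_i(s)=\int\zeta(s+l(s)b)\,\pi_i(b)\,db.$$

The $\zeta_i$ are supported in $B_4$ and have uniformly bounded Lipschitz constants.

*(c) The conservation laws.* The function $\psi=\zeta_2(s)[\theta(y)-\theta(y/l(s))]$ is supported in the compact set described in (18). By (14),

$$\int T_\delta(\hat Z)\cdot\Theta\nabla\psi=o(1).$$

Since $\int|\psi_y|\,dy\le2$, replacing $\Theta$ by the identity costs at most $C\int_{B_4}|\nabla\rho|=o(1)$. Also, $T_\delta$ is bounded and vanishes at $0$, so

$$\int T_\delta(\hat Z)\cdot\nabla[\zeta_2\theta(y)]=o(1).$$

Subtraction gives $\int T_\delta(\hat Z)\cdot\nabla[\zeta_2\theta(y/l)]=o(1)$. The same argument applies to $F_\delta$ and $\zeta_1$. Multiplying (19) by $\zeta(a)$ and integrating, we obtain

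$$c_0\int_{B_2}\iota_a\,da\le C\gamma+o(1),\tag{20}$$

where $C$ depends only on $\nu$.

*(d) The exceptional set.* Let $\mathcal E=\{s\in B_1\mid l(s)>r_0\}$. For $s\in\mathcal E$, choose a bad pair $(a,r)$ with $r-|s-a|/100\ge l(s)/2$. Then

$$|s-a|<100r,\qquad r\le l(a)\le2r.$$

By Vitali's lemma, we can select among these pairs a family with disjoint balls $B_{100r_i}(a_i)$ and $|\mathcal E|\le C\sum r_i^d$. The pairs satisfying (17) contribute at most $C\eta^{-1}\int e=o(1)$.

Suppose that $(a_i,r_i)$ satisfies (16), and let $a\in B_{r_i}(a_i)$. Then $a\in B_2$ for large $k$, and $0.99r_i\le l(a)\le2.01r_i$. The cell at $(a,l(a))$ has $\omega\ge r_i/l(a)>1/3$, so $\iota_a=1$. By (20),

$$|\mathcal E|\le C\gamma/c_0+o(1).$$

Now let $r_0\to0$. Outside a subset of $B_1$ of measure at most $C\gamma/c_0+o(1)$, inequality (16) fails at every scale. Passing to the linear blowup of Lemma 4.3, we find $|Dx_k-z_0|\le C\delta$ at almost all such points. Since $c_0$ does not depend on $\gamma$, and $\gamma,\delta$ can be taken arbitrarily small, $Dx_k\to z_0$ in measure.

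Finally, $d_K(Dx_k)\to0$ in measure, so $z_0\in K$. ∎

## 7. Proof of the Closure and Convergence Theorems

For $z\in\mathcal H^-$, let $z^*$ be the point of $\mathcal H$ on the line $z+E^1n$ with the largest $n$-component. It exists by Lemma 6.1.

**Lemma 7.1.** We have $z^*\in K$ for every $z\in\mathcal H^-$.

**Proof.** *(a) The case $z^*\ne0$.* By Lemma 6.1, the function

$$\Phi_j(\xi)=\xi\cdot n-j|\xi'-z'|^2$$

attains its maximum over $\mathcal H^-$ at a point $z_j\in\mathcal H$. From $\Phi_j(z_j)\ge z^*\cdot n$ and Lemma 6.1, we get $z_j\to z^*$. For large $j$, the point $z_j$ is regular and satisfies (13) with $\beta=\nabla\Phi_j(z_j)$. By Lemma 6.3, $z_j\in K$. Hence $z^*\in K$.

*(b) The case $z^*=0$.* Suppose that $0\notin K$. There is $\epsilon_0>0$ such that

$$\xi\in\mathcal H^-,\quad|\xi|\le\epsilon_0\qquad\text{imply}\qquad\xi'=0.\tag{21}$$

Indeed, otherwise there are $\xi_j\to0$ in $\mathcal H^-$ with $\xi_j'\ne0$. By (a), $\xi_j^*\in K$. By Lemma 6.1 and the maximality of $z^*$, we have $\xi_j^*\to0$, a contradiction.

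Take local states on $P_{2d}$ with defects tending to zero and $\hat x_k\to0$ uniformly. Choose $\eta_k\to0$ with $\eta_k^{-1}\int e_k\to0$, and fix a small $\delta>0$. A dyadic subcube of $Q_0=[-1/2,1/2)^d$, with center $a$ and side $r$, will be called bad if

$$\operatorname*{osc}_{P_{dr}(a)}\hat x_k>\delta r\qquad\text{or}\qquad\int_{B_{dr}(a)}e_k>\eta_kr^d.$$

The sides of bad cubes tend to zero uniformly. By the maximal theorem, the cubes of the second kind cover a set of measure $o(1)$. At almost every point lying in no bad cube, Lemma 4.3 gives $|Dx_k|\le C\delta$. Since $0\notin K$, these points also have measure $o(1)$ if $\delta$ is small.

Thus the maximal bad cubes which are of the first kind fill $Q_0$ up to measure $o(1)$. Since $Jx_k\to0$ weakly\* and $|Jx_k|\le M$, the mean of $Jx_k$ over one of them is at least $-o(1)$. Rescale at that cube. Its ancestors are not bad, so we obtain a nonconstant limit state $w$ on the whole half-space, with

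$$\operatorname*{osc}_{P_R}w\le4\delta R\quad(R\ge1),\qquad\int_{Q_0}Jw\,ds\ge0.\tag{22}$$

Given $s_0$ and $R>1+|s_0|$, let

$$\varphi=9\delta R^{-1}[\,|s-s_0|^2+C_1y(2R-y)\,],$$

where $C_1=C_1(\nu,\lambda)\ge1$ makes $\mathcal M^+(D^2\varphi)<0$. By (22) and Lemma 4.2(a), the maximum of $w-\varphi$ over $\operatorname{cl}P_R(s_0)$ is attained at a base point with $|s-s_0|<R$. There $|\nabla\varphi|\le\epsilon_0$ if $\delta$ is small. By Lemma 6.1 and (21), this point is $(s_0,0)$. Letting $R\to\infty$, we get $w(s,0)\le w(s_0,0)$ for all $s,s_0$. So we may assume that $w=0$ on the base.

By (8) and (22), $w/y$ is bounded. Apply (7) to $w-y\inf(w/y)$ and to $y\sup(w/y)-w$, and let $r\to\infty$. Both extrema equal $\lim w(0,r)/r$. Hence $w=\sigma y$, with $\sigma\ne0$.

Since $-\sigma n\in\mathcal H$ and $z^*=0$, we have $\sigma>0$. Then $Jw=A(-\sigma n)\cdot n<0$, contrary to (22). ∎

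**Proof of Theorem 3.1.** Lemma 4.4 gives $x\in S_M$. Let $K$ be closed, and let $\Gamma'\subset\Gamma$ be a measurable set on which $Dx_k\in K$ for all $k\ge k_0$.

Let $\tau\in\Gamma'$ be a density point which, in a chart, is a Lebesgue point of $\nabla\rho$, and at which Lemma 4.3 holds for $x$ along radii $r_j$. Make the shear of Section 4, and choose $k_j\ge k_0$ with $\|x_{k_j}-x\|_\infty=o(r_j)$. The rescalings of $x_{k_j}$ at scale $r_j$ have defects tending to zero, and they converge to $\ell_{Dx(\tau)}$. Thus $Dx(\tau)\in\mathcal H$ in the new coordinates. By Lemmas 7.1 and 6.1, the set $K$ meets the compact segment

$$\mathcal I(\tau)=\{Dx(\tau)+\sigma n(\tau)\mid0\le\sigma\le C(1+|Dx(\tau)|)\}.$$

This holds for almost all $\tau\in\Gamma'$, with $C$ depending only on $M,W,G$.

Apply this to the countably many choices

$$K=E^\nu-O,\qquad\Gamma'=\{\tau\mid Dx_k(\tau)\notin O\text{ for all }k\ge k_0\},$$

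where $O$ is a finite union of open balls with rational centers and radii. Discard the union of the exceptional null sets.

Suppose that, at a remaining point $\tau$, the segment $\mathcal I(\tau)$ contains no cluster point of $Dx_k(\tau)$. By compactness, it is covered by one such set $O$ which contains $Dx_k(\tau)$ for only finitely many $k$. This contradicts what we have just proved, and so $\sigma_+$ exists. Replacing $x_k$ by $-x_k$ and $W(z)$ by $W(-z)$, we obtain $\sigma_-$. ∎

**Proof of Theorem 3.3.** Suppose that the conclusion fails. Along a subsequence, $\min(1,|Dx_k-Dx|)$ tends weakly\* to a function $\vartheta$ which is positive on a subset of positive measure of the set in question. We may also assume that $[Jx_k-g(\tau,\nabla_\Gamma x_k)]_+\to0$ a.e. By the theorems of Egorov, Lusin, and Scorza Dragoni, that subset contains a compact set $\Gamma'$ of positive measure on which this convergence is uniform, $n$ and $Dx$ are continuous, and $g$ is jointly continuous.

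Choose $\tau\in\Gamma'$ as in the preceding proof, and also a Lebesgue point of $\vartheta$. Put

$$z_0=Dx(\tau),\qquad\Phi(z)=A(z)\cdot n(\tau)-g(\tau,z_T),\qquad K=\{\Phi\le0\}.$$

Shear and rescale as before, with $k_j$ increasing fast enough. The rescaled states converge to $\ell_{z_0}$. Their defects tend to zero, because $d_K$ vanishes on $K$ and at infinity. Their boundary gradients do not tend to $z_0$ in measure, because $\vartheta(\tau)>0$.

On the other hand, $\Phi$ increases in the normal direction, so Lemma 7.1 gives $\mathcal H^-\subset K$. Since $\Phi(z_0)=0$ and $z_0$ is regular, (13) holds with $\beta=\nabla\Phi(z_0)$. This contradicts Lemma 6.3. ∎

## 8. An Existence Theorem

We return to problem (4)–(6). Let $U,V$ be compact subsets of Euclidean spaces. Let $f_0,f,g_0,g_1,g$ be measurable in the first variable and continuous in the others, with $f_0,g_0,g_1\ge0$.

**Theorem 8.1.** *Existence of Optimal Distributed and Boundary Controls.* Assume the following.

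(a) The functions $f(t,b,z,u)$ and $g(\tau,b,\xi,v)$ are bounded when $b$ is bounded.

(b) The sets

$$\tilde Q(t,b,z)=\{(z^0,z^1)\mid z^0\ge f_0(t,b,z,u),\ z^1=f(t,b,z,u),\ u\in U\}$$

are convex, and $g_0$ is jointly convex in its last two arguments.

(c) The sets $\{v\in V\mid g_1(\tau,b,\xi,v)\le c\}$ are connected or empty. For $g_1=0$, this says only that $V$ is connected.

(d) There is a minimizing sequence of admissible triples with equibounded states $x_k$.

Then $I$ attains its minimum on the class of admissible triples.

**Proof.** By (a) and (d), $x_k\in S_M$ for some $M$. Pass to a subsequence such that $x_k\to x$ as in Lemma 4.4, and such that each of the three terms in (4) converges. Let $c_k\to c$ be the values of the third term. Define

$$R(\tau,b,c)=\{z\mid A(z)\cdot n(\tau)=g(\tau,b,z_T,v)\text{ for some }v\in V\text{ with }g_1(\tau,b,z_T,v)\le c\}.$$

These sets have property (K) in $(b,c)$, since $V$ is compact. On a normal line, $z_T$ is constant and $A(z)\cdot n$ is increasing. By (c), the allowed values of $g$ form an interval. Hence the sets have property $(Q_n)$.

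Theorem 3.2 gives $Dx(\tau)\in R(\tau,x(\tau),c)$ a.e. By Filippov's implicit function lemma (Refs. 2–3), there is a measurable $v$ which satisfies (6) and $g_1\le c$ a.e.

In $G$, we have $(x_k,\nabla x_k)\to(x,\nabla x)$ pointwise and $Lx_k\to Lx$ weakly in $L_1$. The sets $\tilde Q$ have property (Q), because they are convex and $U$ is compact. Also $f_0\ge0$. Under these conditions, Cesari's lower closure theorem (Ref. 3, Chapter 10) gives a measurable $u$ satisfying (5), for which the first term of (4) does not exceed its limit.

The second term is lower semicontinuous by (b) and Lemma 4.4 (Ref. 4). Thus $(x,u,v)$ is admissible and optimal. ∎

**Remark 8.1.** Suppose that $g$ and $f-|b|^{p-2}b$ are bounded. Testing (2) with $x$ bounds all admissible states in $W_p^1(G)$. The local maximum estimate of Ref. 16, after reflection, bounds them uniformly. Condition (d) then reduces to the existence of one admissible triple.

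## 9. Examples

**Example 9.1.** Let $G$ be any bounded Lipschitz domain, $1<p<\infty$, $x^*\in L_2(G)$, and $\xi^*\in (L_p(\Gamma))^\nu$. Minimize

$$\int_G(|x-x^*|^2+u^2)\,dt+\int_\Gamma|\nabla_\Gamma x-\xi^*|^p\,d\mu$$

subject to

$$\operatorname{div}(|\nabla x|^{p-2}\nabla x)=|x|^{p-2}x+u,\qquad|u|\le1,$$

$$Jx=v\sin|\nabla_\Gamma x|^2,\qquad1\le v\le2.$$

The triple $(0,0,1)$ is admissible, so Theorem 8.1 and Remark 8.1 give an optimal solution. The set of allowed Cauchy data is not convex, and no derivative is constrained. The same conclusion holds for any bounded $g$ as in Section 8, with $V$ connected and $g(\tau,0,0,v_0)=0$ for some $v_0\in V$.

**Example 9.2.** Theorem 3.1 also produces solutions. Let $G$ be smooth, let $f\in L_\infty(G)$, and let $g(\tau,\xi)$ be bounded, measurable in $\tau$, and continuous in $\xi$. Then the problem

$$\Delta x=x+f\quad\text{in }G,\qquad\partial x/\partial n+x=g(\tau,\nabla_\Gamma x)\quad\text{a.e. on }\Gamma$$

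has a solution in $S$.

Indeed, take equibounded smooth functions $f_k\to f$ a.e. Take equibounded, smooth, compactly supported $g_k$ with $g_k(\tau,\cdot)\to g(\tau,\cdot)$ locally uniformly for almost every $\tau$. These smooth oblique problems have solutions $x_k\in C^2(\operatorname{cl}G)$ (Ref. 7). By the maximum principle they lie in some $S_M$, so a subsequence converges uniformly to some $x$, with $\Delta x=x+f$. For almost every $\tau$, each cluster point $z$ of $Dx_k(\tau)$ satisfies $z\cdot n+x(\tau)=g(\tau,z_T)$. By Theorem 3.1, so does $Dx(\tau)$.

**Example 9.3.** Convexity along the normal cannot be omitted. In the unit disk of the complex $t$-plane, minimize $\int_Gx^2$ subject to

$$\Delta x=0,\qquad Jx=v\,(1-|\nabla_\Gamma x|^2)_+^{1/2},\qquad v\in\{-1,1\}.$$

The states $x_k=k^{-1}\operatorname{Re}t^k$ are admissible, so the infimum is zero. It is not attained, because $x=0$ is not admissible.

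For $\nu\ge3$, no other direction can replace the normal. In the unit cube, take the harmonic functions $x_k=k^{-1}e^{-ky}\cos(k\xi\cdot s)$, with $|\xi|=1$. They tend to zero and have equibounded gradients. On the face $y=0$, $Dx_k$ lies on the unit circle of the plane spanned by $(\xi,0)$ and $n$. Given a direction not parallel to $n$, choose $\xi$ so that this plane does not contain it. Every line in that direction meets the circle in at most one point, and yet closure fails.

**Example 9.4.** The uniform bound on the flux cannot be replaced by bounds in all $L_q$, $q<\infty$. Let $F$ map the unit disk conformally onto the half-strip $\{\operatorname{Re}z>-1,\ |\operatorname{Im}z|<1\}$, with $F(0)=0$. Then $F$ belongs to every Hardy class $H^q$, $q<\infty$. Let $t\Phi'(t)=F(t)$, and put $x_k=k^{-1}\operatorname{Re}\Phi(t^k)$.

The $x_k$ are harmonic and tend to zero uniformly. On the circle,

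$$Jx_k=\operatorname{Re}F(t^k),\qquad|\nabla_\Gamma x_k|=|\operatorname{Im}F(t^k)|.$$

Thus $Dx_k$ is bounded in every $L_q(\Gamma)$, and it takes values in $\{|z_T|\ge1\}\cup\{z\cdot n=-1\}$. These sets have property $(Q_n)$ and do not contain $0$.

**Example 9.5.** Normal convexity does not suffice for integral costs on $\Gamma$. This is the reason for the restriction on $g_0$ in Theorem 8.1. In the unit disk, consider

$$\Delta x=0,\qquad Jx=v+2(1-|\nabla_\Gamma x|/\epsilon)_+,\qquad|v|\le3,$$

with cost $\int_\Gamma v^2\,d\mu$. As a function of $Dx$, the integrand is convex along the normal. The states $k^{-1}\operatorname{Re}t^k$ are admissible. Their cost is independent of $k$, and it is close to $\pi$ for small $\epsilon$. Their limit $x=0$ is admissible, as Theorem 3.2 asserts, but it requires $v=-2$ and has cost $8\pi$.
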